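# Identifying Helpful Learnwares with Quadratically Smaller Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *learnware paradigm*, a user decides which models suit her task by reading a short specification attached to each model. Xie, Tan, Jiang and Zhou gave a scoring criterion that keeps all key learnwares and accepts only learnwares of loss $\epsilon+O(1/\sqrt N+1/\sqrt M+1/\sqrt{N_tw})$. Here $N$ and $N_t$ are the sample sizes of the developer and the user, $M$ is the size of the specification, and $w$ is the least mixture weight of a key learnware. The middle term is the error of approximating a kernel mean embedding by $M$ points, and this error cannot be reduced for general kernels. In this paper, we show that identification can avoid it. With a randomized specification and a new criterion, we obtain $\epsilon+O(1/\sqrt N+1/M+1/\sqrt{N_tw})$ under the same assumptions, for every bounded kernel and with no dependence on dimension. With held-out inputs, the first term further drops to $\sqrt{\epsilon/N}$. Lower bounds match all three terms among criteria that, like the earlier one and ours, are sound for each user dataset.

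## 1 Introduction

Many learning tasks could be solved with models that somebody has already trained. The learnware paradigm [19, 20] collects such models in a market and attaches a specification to each, so that a new user can find the ones she needs without access to the training data. A common choice is the Reduced Kernel Mean Embedding (RKME) [14], a weighted set of $M$ points that summarizes the training distribution. The market stores these points, and the user downloads them for every candidate she examines. It is therefore important to know how small $M$ can be.

Xie *et al.* [16] studied a user whose distribution is a mixture of learnware distributions and who has $N_t$ labeled samples. Their main theorem separates the key learnwares, whose loss is at most $\epsilon$, from all learnwares whose loss exceeds

$$\epsilon+O\left(\frac1{\sqrt N}+\frac1{\sqrt M}+\frac1{\sqrt{N_tw}}\right).\tag{1}$$

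To our knowledge, this is still the best guarantee under their assumptions. Faster approximation of kernel mean embeddings is known when the kernel has small covering numbers or rapid spectral decay [3, 5, 8]. For a kernel that is merely bounded, however, the approximation rate $1/\sqrt M$ is optimal. This leaves two questions:

1. *Can a specification support identification at a finer scale than its own approximation error?*
2. *What is the best accuracy that any specification and criterion can reach?*

We answer the first question positively. Our specification consists of two independently thinned sets of $M/2$ points. The user regresses the loss of a model on her data, and uses the two sets to estimate how much of the learnware's distribution her data fail to cover. The main technical result is that a suitable measure of this quantity can be estimated with error $O(1/M)$. This replaces $1/\sqrt M$ by $1/M$ in (1). Hence about $\sqrt{\min\{N,N_tw\}}$ points give the accuracy for which (1) requires about $\min\{N,N_tw\}$ points. For the second question, we prove a lower bound for each of the three terms.

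Section 2 fixes the setting. Sections 3 and 4 treat the two questions, Section 5 reviews related work, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminary

**RKME specification.** Let $k$ be a measurable kernel on $\mathcal X$ with separable RKHS $\mathcal H$, and let $\phi(x)=k(x,\cdot)$. For a finite signed measure $Q$, we write $Qf=\int f\,dQ$, also for vector-valued $f$. For a function $H$ of two variables, we write $H(Q,Q')=\iint H\,dQ\,dQ'$. Powers of kernels are pointwise. The RKME of a sample with empirical distribution $\hat P$ is an element $\tilde\mu=\sum_{m=1}^M\beta_m\phi(z_m)$ that minimizes $\|\tilde\mu-\hat P\phi\|_{\mathcal H}$.

**The market and the user.** In the submitting stage, developer $i\in[C]$ has a dataset $D_i$ with $N$ inputs drawn i.i.d. from $P_i$. Their empirical distribution is $\hat P_i$. She submits a model $\hat f_i$, which may depend on $D_i$ in any way, together with a specification.

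In the deploying stage, a user draws $x_{t1},\dots,x_{tN_t}$ i.i.d. from $P_t$, independently of the market, and observes their labels under $f_t$. Put

$$L_i(x)=L(\hat f_i(x),f_t(x)),\qquad \mathcal L_i=\mathcal L(P_i,\hat f_i,f_t)=P_iL_i .$$

We use the hypotheses of [16, Theorem 1].

**Assumption 1.** *$k(x,x)\le1$ for all $x$, and $L_i\in\mathcal H$ with $\|L_i\|_{\mathcal H}\le U$ for all $i$.*

Learnware $i$ is a *key learnware* if $P_t\ge wP_i$ as measures and $\mathcal L_i\le\epsilon$. This includes the key learnwares of the instance-recurrent assumption in [16], where $P_t=\sum_jw_jP_j$ and $w_i\ge w$. Nothing is assumed about the distributions of the other learnwares.

Throughout, $c$ denotes a positive absolute constant that may change from line to line. We take $M\ge2$ to be even, which costs at most one point.

## 3 How to Score a Learnware from Few Points?

### 3.1 Analyses of the existing criterion

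The analysis in [16] pays for the specification through $\|\tilde\mu_i-P_i\phi\|_{\mathcal H}$. This route cannot give a better rate. If $k(x,x')=\mathbb 1[x=x']$ and $P_i$ is uniform on $2M$ points, every weighted set of $M$ points has error at least $1/(2\sqrt M)$.

Changing the criterion while keeping the RKME does not help either.

**Proposition 1.** *For the kernel $\mathbb 1[x=x']$ on $3M$ points and $U=1$, there are a user task and two learnwares with the same model such that one is key with $\epsilon=0$ and $w=1$, and the other has loss $1/(3\sqrt M)$. The total variation distance between the laws of their RKMEs tends to $0$ as $N\to\infty$.*

The reason is that the RKME always discards the same light part of the distribution. Random thinning avoids this, and integrates any *fixed* function of bounded RKHS norm with error $O(1/M)$ [3]. That fact alone is not enough here, because the user has no labels at the specification points and cannot evaluate $L_i$ there. She must also rule out every loss function that agrees with her data but has a large mean under $P_i$. This requires estimating a norm of $P_i\phi$, and the plug-in estimate of a norm again has bias of order $1/\sqrt M$.

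### 3.2 The proposed specification and criterion

We work with the kernel $k+k^2$, whose feature map is

$$\Phi(x)=(\phi(x),\ \phi(x)\otimes\phi(x)),\qquad \|\Phi(x)\|^2\le2 .$$

**The parent set.** The developer first constructs any list of $2^JM/2$ points, for some $J\ge 0$, whose empirical distribution $R$ satisfies

$$\|(R-\hat P_i)\Phi\|\le \frac2M+\frac2{\sqrt N}.\tag{2}$$

Such a list always exists. A resample of size $n\ge\min\{M^2,N\}$ from $\hat P_i$ has mean squared error at most $2/n$, so it satisfies (2) with probability at least $1/2$. As with the RKME, the points may be synthetic, since only (2) is used.

**Halving.** Given a list $x_1,\dots,x_n$ of even length, put $v_a=\Phi(x_{2a-1})-\Phi(x_{2a})$. Run the Gram–Schmidt walk [1] on the vectors $(e_a,v_a)/3$, where $e_a$ is the $a$-th basis vector of $\mathbb R^{n/2}$. These vectors have norm at most $1$, and their Gram matrix is computed from $k$. The walk returns signs $s_a$ in polynomial time. Keep $x_{2a-1}$ if $s_a=1$, and keep $x_{2a}$ otherwise.

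**The twin specification.** Halve the parent set $J$ times to obtain $z_1,\dots,z_{M/2}$. Start again from the parent set, with independent randomness, to obtain $z'_1,\dots,z'_{M/2}$. The specification consists of these two multisets. It has $M$ equally weighted points and one bit per point to name its set.

**The scoring criterion.** Let $\mathbf K$ be the kernel matrix of the user's inputs. Let $\mathbf k(x)=(k(x_{tn},x))_n$, and let $\mathbf l_i=(L_i(x_{tn}))_n$ be the observed losses. Define

$$g_i(x)=\mathbf k(x)^\top(\mathbf K+I)^{-1}\mathbf l_i,\qquad G(x,x')=k(x,x')-\mathbf k(x)^\top(\mathbf K+I)^{-1}\mathbf k(x').$$

Thus $g_i$ is a ridge regression of the loss, and $G$ is the part of the kernel that the user's data leave unexplained. The score of learnware $i$ is

$$h_i=\frac1M\sum_{a=1}^{M/2}\big(g_i(z_a)+g_i(z'_a)\big)+2U\hat\rho_i,\tag{3}$$

where $\hat\rho_i=\sqrt{\max\{Z_i,0\}}$ and

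$$Z_i=\frac4{M^2}\sum_{a,b=1}^{M/2}\Big(G(z_a,z'_b)+G(z_a,z'_b)^2\Big).$$

A learnware is considered helpful if $h_i\le\theta$. One matrix inverse serves all learnwares, and the user's data stay with her.

Two features of $Z_i$ matter. It only pairs points from different sets, which removes the plug-in bias. It also contains $G^2$, whose mean controls the variance of both summands. So whenever $Z_i$ can fluctuate much, its mean is large as well.

### 3.3 The theoretical guarantee

**The quantity behind the score.** For a distribution $Q$, define

$$\rho(Q)=\sqrt{G(Q,Q)+G^2(Q,Q)},\qquad h_i^*=P_ig_i+2U\rho(P_i).$$

The ideal score $h_i^*$ bounds the loss from above, and the bound is nearly tight for mixture components.

**Proposition 2.** *For every list of user inputs,*

$$\mathcal L_i+U\rho(P_i)\le h_i^*\le\mathcal L_i+3U\rho(P_i).$$

*If $P_t\ge wP_i$ and $\tau\ge1$, then $\rho(P_i)\le c\sqrt{\tau/(N_tw)}$ with probability at least $1-2e^{-\tau}$.*

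The next proposition is the main step.

**Proposition 3.** *Fix the parent set, the user inputs and $\tau\ge1$. With probability at least $1-24e^{-\tau}$ over the halvings,*

$$|\hat\rho_i-\rho(R)|\le\frac{c\sqrt\tau}{M}.$$

**Errors of the criterion.** Together these give our main result.

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds under Assumption 1. For $\delta\in(0,1)$, let $\tau=\log(32C/\delta)$ and*

$$\theta=\epsilon+c_0U\sqrt\tau\left(\frac1{\sqrt N}+\frac1M+\frac1{\sqrt{N_tw}}\right).$$

*With probability at least $1-\delta$, simultaneously over the market:*

- *Every key learnware satisfies $h_i\le\theta$.*
- *Every learnware with $h_i\le\theta$ satisfies*

$$\mathcal L(P_i,\hat f_i,f_t)\le\epsilon+2c_0U\sqrt\tau\left(\frac1{\sqrt N}+\frac1M+\frac1{\sqrt{N_tw}}\right).$$

*The second statement also holds with probability at least $1-\delta$ for each fixed list of user inputs.*

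The term $1/\sqrt M$ of [16] becomes $\sqrt\tau/M$, and the other terms are unchanged. Because the specification is random, the guarantee concerns a user whose task and data are not chosen in response to it.

**Held-out inputs.** The term $1/\sqrt N$ can be improved too if the developer has $N$ unlabeled inputs that were not used for training. Let $r$ be the least odd integer with $r\ge8\tau$, and suppose that $2r\le M\le N$. Put $M'=2\lfloor M/(2r)\rfloor$, and choose $J\ge 0$ with $N'=2^JM'\in(N/(2r),N/r]$.

Form $r$ disjoint groups of $N'$ inputs. Split each group into two equal lists, and halve each list $J$ times. This gives $r$ twin specifications of size $M'$, with at most $M$ points in total. Let $h_i$ be the median of their scores (3).

**Theorem 2.** *Suppose that Assumption 1 holds, $L\ge0$, and each developer's $N$ inputs are independent of her model. For a threshold depending only on $\epsilon,U,\tau,N,M,N_tw$, the conclusions of Theorem 1 hold for the median score with the bound*

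$$\mathcal L(P_i,\hat f_i,f_t)\le\epsilon+c\left(\sqrt{\frac{U\epsilon\tau}N}+\frac{U\tau}M+U\sqrt{\frac{\tau}{N_tw}}\right).$$

**Remark 1.** In Theorem 1, halving sees only the parent set. The specification therefore inherits any privacy guarantee of that set which is preserved by post-processing. We do not prove such a guarantee, and the privacy analysis of the RKME in [10] does not transfer automatically. The variant in Theorem 2 publishes held-out inputs, so it is meant for cases where these may be shared.

## 4 Lower Bounds for Helpful Learnware Identification

A *procedure* maps $(D_i,\hat f_i)$ to a specification, and then accepts or rejects the learnware using the specification, the model and the user's data. Both steps may be randomized and may know $k$, $\epsilon$ and $w$.

A single real weight could encode a whole dataset, so precision must be counted. A specification has *size $(M,b)$* if it is a multiset of at most $M$ points of $\mathcal X$, each with a tag of $b\ge1$ bits, such as a weight. The twin specification has $b=1$.

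A procedure has *gap $\gamma$* if, on every instance satisfying Assumption 1 with $U=1$, each of the following events has probability at most $0.1$:

- The learnware is key and is rejected.
- The learnware has $\mathcal L_i>\epsilon+\gamma$ and is accepted.

The gap is *certified* if the second requirement holds for each fixed list of user inputs. The criterion of [16] has this property by its Proposition 1, and so does ours.

**Theorem 3.** *Let $\epsilon\in[0,1/4]$ and $w\le1/2$, and let $N_tw$ exceed a sufficiently large absolute constant. For all $N,M,b$, there is a finite set $\mathcal X$ with a Gaussian kernel on which every procedure of size $(M,b)$ with certified gap $\gamma$ satisfies*

$$\gamma\ge c\left(\frac1{\sqrt N}+\frac1{bM}+\frac1{\sqrt{N_tw}}\right).$$

*For gaps that need not be certified, the statement holds with the last term replaced by $1/\sqrt{N_tw\log(N_tw)}$. If models are required to be independent of $D_i$, both statements hold with the first term replaced by $\sqrt{\epsilon/N}$.*

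At constant confidence and constant $b$, Theorems 1 and 2 therefore give the minimax certified gaps up to constant factors. Giving up certification can save at most a factor of order $\sqrt{\log(N_tw)}$, and only in the last term.

## 5 Related Work

Wu *et al.* [14] developed model reuse with the RKME, and Zhang *et al.* [18] allowed parts of the user's task to be absent from the market. The closest work is that of Xie *et al.* [16]. We take from it the problem, the assumptions, and the idea of adding an estimated loss to a penalty for poor coverage. Later studies consider evolving specifications and their indexing [11], the protection of training data [10], and label-aware specifications [4]. These address other aspects of the paradigm than the rate in (1).

Our halving step comes from distribution compression. Kernel thinning is due to Dwivedi and Mackey [6], who also proved dimension-free bounds for a single function and thinned with sums of kernels [5]. Carrell *et al.* [3] used the Gram–Schmidt walk [1] to reach the single-function rate $1/M$. Appending basis vectors, so that functions outside the RKHS are controlled too, appears in [5] and in Harshaw *et al.* [7]. The norm bounds of [3, 5] improve on $1/\sqrt M$ under covering or low-rank conditions. Proposition 3 estimates a norm that is unknown at compression time with error $O(1/M)$, and needs no such condition.

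The reweighting step of [16] is a form of kernel mean matching, which is analyzed in [17]. Hayakawa [8] obtains faster rates for convex weights under spectral decay. Our quantities $P_ig_i$ and $G(P_i,P_i)$ are the posterior mean and variance of Bayesian quadrature [12] with unit noise variance, where $P_i$ is usually taken as known. Removing diagonal terms from an estimate of a quadratic functional is classical [2], and the Gaussian comparison in Lemma 4 follows the proof of the Hanson–Wright inequality in [13]. Our lower bounds use the index problem [9] and the moment-matching method for Poisson mixtures [15].

## 6 Conclusion

This paper shows that helpful learnwares can be identified with specification error $O(1/M)$, although $M$ points only approximate a general kernel mean embedding to $O(1/\sqrt M)$. The resulting guarantee is minimax optimal among certified procedures with constant-size tags. Our results are theoretical, and we have not optimized the constants. It remains open whether a procedure without certification can gain the factor $\sqrt{\log(N_tw)}$, and which rates are possible under a formal privacy constraint.

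# Appendix

## A Pseudocode

**Algorithm 1.** Identification with twin specifications

*Submitting stage:*

1. The developer builds a parent set satisfying (2).
2. She halves it down to $M/2$ points, in two independent runs.
3. She submits the model and the two resulting sets.

*Deploying stage:*

1. The user computes $(\mathbf K+I)^{-1}$.
2. For each candidate, she evaluates the model on her data and computes $h_i$ by (3).
3. She keeps the candidates with $h_i\le\theta$.

## B Proofs

### B.1 Proof of Proposition 1

Split $\mathcal X$ into sets $B_0,B_1,B_2$ of size $M$. For $i=1,2$, let $P_i$ give mass $2/(3M)$ to each point of $B_0$ and $1/(3M)$ to each point of $B_i$. Take $P_t=P_1$, the absolute loss, $\hat f_1=\hat f_2=0$, and $f_t=\mathbb 1_{B_2}/\sqrt M$. Then $\|L_i\|_{\mathcal H}=1$, $\mathcal L_1=0$ and $\mathcal L_2=1/(3\sqrt M)$.

For this kernel, the RKME keeps the $M$ largest empirical frequencies and sets the rest to zero. Couple the two samples through a bijection from $B_1$ to $B_2$. With probability tending to one, the $M$ largest frequencies are those of $B_0$, and then the two RKMEs coincide. ∎

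### B.2 Proof of Proposition 2

Let $S=\sum_n\phi(x_{tn})\otimes\phi(x_{tn})$ and $A=(I+S)^{-1}$, so that $0\preceq A\preceq I$. The Woodbury identity gives

$$G(x,x')=\langle\phi(x),A\phi(x')\rangle,\qquad g_i=(I-A)L_i .$$

In particular, $|G|\le1$ and $\|g_i\|_{\mathcal H}\le U$. Define the positive contractions $\Gamma_1=A\oplus0$, $\Gamma_2=0\oplus(A\otimes A)$ and $\Gamma=\Gamma_1+\Gamma_2$. Then $G^q(x,x')=\langle\Phi(x),\Gamma_q\Phi(x')\rangle$ for $q=1,2$.

Put $Y=A^{1/2}\phi$ and $\psi=\Gamma^{1/2}\Phi=(Y,Y\otimes Y)$. For all user inputs and all distributions $Q,Q'$,

$$\rho(Q)^2=\|Q\psi\|^2=\|QY\|^2+\|Q(Y\otimes Y)\|_{\rm HS}^2,\qquad|\rho(Q)-\rho(Q')|\le\|(Q-Q')\Phi\|.\tag{4}$$

We use the following standard bound.

**Lemma 1.** *If $Q$ is the empirical distribution of $n$ i.i.d. draws from $P$, then $\|(Q-P)\Phi\|\le\sqrt{2/n}+2\sqrt{\tau/n}$ with probability at least $1-e^{-\tau}$.*

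*Proof.* The squared norm has mean at most $2/n$. Changing one draw changes the norm by at most $2\sqrt2/n$. Apply McDiarmid's inequality. ∎

The first claim of Proposition 2 follows from

$$|\mathcal L_i-P_ig_i|=|\langle A^{1/2}L_i,P_iY\rangle|\le U\rho(P_i).$$

For the second claim, we may assume $N_tw\ge8\tau$, because $\rho\le\sqrt2$. Write $P_t=wP_i+(1-w)P'$, and generate each input by first choosing its component. By Chernoff's bound, the number $n$ of inputs from the first component is at least $N_tw/2$, except with probability $e^{-N_tw/8}\le e^{-\tau}$. Given the component choices, these inputs are i.i.d. from $P_i$. Let $Q$ be their empirical distribution.

Since $nQ(\phi\otimes\phi)\preceq S$, the operator $\Sigma=Q(Y\otimes Y)$ satisfies $\Sigma\preceq A^{1/2}SA^{1/2}/n\preceq I/n$. Its trace is at most $1$, so $\|\Sigma\|_{\rm HS}^2\le1/n$. Jensen's inequality gives $\|QY\|^2\le\|\Sigma\|_{\rm op}\le1/n$. By (4),

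$$\rho(P_i)\le\sqrt{2/n}+\|(Q-P_i)\Phi\|,$$

and Lemma 1 finishes the proof. ∎

### B.3 Proof of Proposition 3

A random vector $X$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle u,X\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. It then has mean zero and covariance at most $\sigma^2I$. Moreover, $|\langle u,X\rangle|\le\sigma\|u\|\sqrt{2\tau}$ with probability at least $1-2e^{-\tau}$.

**Lemma 2** ([1, Theorem 1.3 of the arXiv version], started at zero). *Given finitely many Euclidean vectors $u_a$ of norm at most $1$, the Gram–Schmidt walk returns signs $s_a$ such that $\sum_as_au_a$ is $\sqrt{40}$-subgaussian.*

Put $\sigma=3\sqrt{40}$. Consider one halving of a list of length $n$ with empirical distribution $Q$. Its *increment* $\Delta$ is the empirical distribution of the output minus $Q$, so

$$\Delta f=\frac1n\sum_as_a\big(f(x_{2a-1})-f(x_{2a})\big).\tag{5}$$

Let $V$ be the operator with columns $v_a$. Then $\Delta\Phi=Vs/n$, and Lemma 2 says that $(s,Vs)$ is $\sigma$-subgaussian.

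**Lemma 3.** *The vector $\Delta\Phi$ is $(\sigma/n)$-subgaussian. For every real function $f$, $\mathbb E\Delta f=0$ and $\mathbb E(\Delta f)^2\le2\sigma^2Qf^2/n$.*

*Proof.* Both $Vs$ and $s$ are $\sigma$-subgaussian. Use (5) and $\sum_a(f(x_{2a-1})-f(x_{2a}))^2\le2nQf^2$. ∎

**Lemma 4.** *Halve two fixed lists independently. Let their lengths be $n,n'$, their empirical distributions $Q,Q'$, and their increments $\Delta,\Delta'$. For $q\in\{1,2\}$ and $\tau>0$, with probability at least $1-2e^{-\tau}$,*

$$|G^q(\Delta,\Delta')|\le4\sigma^2\sqrt{\frac{\tau\,G^2(Q,Q')}{nn'}}+\frac{2\sigma^2\tau}{nn'}.$$

*Proof.* Let $T=(I+V^*V)^{1/2}$ and $\zeta=Ts$. For $u\in\mathbb R^{n/2}$ and $y=T^{-1}u$, we have

$$\langle u,\zeta\rangle=\langle(y,Vy),(s,Vs)\rangle,\qquad\|(y,Vy)\|=\|u\|.$$

Hence $\zeta$ is $\sigma$-subgaussian. Define $V',T',\zeta'$ in the same way for the second list. Then

$$X:=nn'G^q(\Delta,\Delta')=\zeta^\top W\zeta',\qquad W=T^{-1}V^*\Gamma_qV'T'^{-1}.$$

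The operators $VT^{-1}$, $\Gamma_q$ and $V'T'^{-1}$ are contractions, so $\|W\|_{\rm op}\le1$. Each entry of $V^*\Gamma_qV'$ is a signed sum of four values of $G^q$, and each pair of list positions occurs in exactly one entry. Since $T^{-1}$ and $T'^{-1}$ are contractions and $G^{2q}\le G^2$,

$$F^2:=\|W\|_{\rm HS}^2\le\|V^*\Gamma_qV'\|_{\rm HS}^2\le4nn'G^2(Q,Q').$$

Let $\mathbf g$ be an independent standard Gaussian vector, and let $\omega_j\le1$ be the singular values of $W$. For $|\lambda|\le1/(2\sigma^2)$,

$$\begin{aligned}
\mathbb Ee^{\lambda X}&\le\mathbb Ee^{\lambda^2\sigma^2\|W\zeta'\|^2/2}=\mathbb Ee^{\lambda\sigma\mathbf g^\top W\zeta'}\le\mathbb Ee^{\lambda^2\sigma^4\|W^\top\mathbf g\|^2/2}\\
&=\prod_j(1-\lambda^2\sigma^4\omega_j^2)^{-1/2}\le e^{\lambda^2\sigma^4F^2}.
\end{aligned}$$

If $F=0$, then $X=0$. Otherwise, Chernoff's bound with $|\lambda|=\sigma^{-2}\min\{\sqrt\tau/F,1/2\}$ gives $|X|\le2\sigma^2(F\sqrt\tau+\tau)$ with probability at least $1-2e^{-\tau}$. Divide by $nn'$. ∎

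We now prove the proposition. Let $R_J=R,R_{J-1},\dots,R_0$ be the empirical distributions along the first run, and let $R'_J=R,\dots,R'_0$ be those along the second. The lists at level $j$ have length $n_j=2^{j-1}M$. Write $\Delta_a=R_{a-1}-R_a$ and $\Delta'_b=R'_{b-1}-R'_b$. Put

$$\rho=\rho(R),\qquad\eta=\frac{\sqrt\tau}M,\qquad\Omega=\max_{0\le j,l\le J}G^2(R_j,R'_l).$$

**Bounding each increment.** We have $G^q(\Delta_a,R)=\langle\Delta_a\Phi,\Gamma_qR\Phi\rangle$ and $\|\Gamma_qR\Phi\|^2\le G^q(R,R)\le\rho^2$. Apply Lemma 3 conditionally on the list at level $a$. Each of the bounds

$$|G^q(\Delta_a,R)|\le\frac{\sigma\rho\sqrt{2a\tau}}{n_a},\qquad|G^q(R,\Delta'_a)|\le\frac{\sigma\rho\sqrt{2a\tau}}{n_a}\tag{6}$$

fails with probability at most $2e^{-a\tau}$.

Given the first list at level $a$ and the second at level $b$, their next halvings are independent. By Lemma 4, the bound

$$|G^q(\Delta_a,\Delta'_b)|\le4\sigma^2\sqrt{\frac{ab\tau\,G^2(R_a,R'_b)}{n_an_b}}+\frac{2\sigma^2ab\tau}{n_an_b}\tag{7}$$

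fails with probability at most $2e^{-ab\tau}$.

Since $\tau\ge1$ and $ab\ge a+b-1$, we have $\sum_ae^{-a\tau}\le1.6e^{-\tau}$ and $\sum_{a,b}e^{-ab\tau}\le2.6e^{-\tau}$. So (6) and (7) hold for all $a,b\in[J]$ and both $q$, except with probability $24e^{-\tau}$. The rest of the argument is deterministic on this event.

**Summing over the levels.** By bilinearity,

$$G^q(R_j,R'_l)-G^q(R,R)=\sum_{a>j}G^q(\Delta_a,R)+\sum_{b>l}G^q(R,\Delta'_b)+\sum_{a>j,\,b>l}G^q(\Delta_a,\Delta'_b).$$

Use $G^2(R_a,R'_b)\le\Omega$, $\sum_aa/n_a\le4/M$ and $\sum_a\sqrt{a/n_a}\le c/\sqrt M$. For all $j,l,q$, we get

$$|G^q(R_j,R'_l)-G^q(R,R)|\le c\big(\rho\eta+\eta\sqrt\Omega+\eta^2\big).\tag{8}$$

**Bounding $\Omega$.** Take $q=2$ in (8) and maximize over $j,l$. This gives $\Omega\le\rho^2+c(\rho\eta+\eta\sqrt\Omega+\eta^2)$. Solving the quadratic inequality yields $\sqrt\Omega\le c(\rho+\eta)$.

Now take $j=l=0$ in (8) and add the cases $q=1,2$. We obtain $|Z_i-\rho^2|\le c(\rho\eta+\eta^2)$, and the same bound holds for $|\hat\rho_i^2-\rho^2|$. If $\rho\ge\eta$, use $|\hat\rho_i-\rho|\le|\hat\rho_i^2-\rho^2|/\rho$. Otherwise, use $|\hat\rho_i-\rho|\le|\hat\rho_i^2-\rho^2|^{1/2}$. In both cases $|\hat\rho_i-\rho|\le c\eta$. ∎

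### B.4 Proof of Theorem 1

Fix $i$ and the user inputs. By Lemma 1 and (2), except with probability $e^{-\tau}$,

$$\|(R-P_i)\Phi\|\le c\big(\sqrt{\tau/N}+1/M\big).$$

By (4) and $\|g_i\|_{\mathcal H}\le U$, however the model depends on $D_i$,

$$|Rg_i+2U\rho(R)-h_i^*|\le3U\|(R-P_i)\Phi\|.$$

Now condition on $D_i$, the model and the parent set. Iterating Lemma 3 shows that $(R_0-R)\Phi$ is subgaussian with squared parameter $\sigma^2\sum_{a\ge1}n_a^{-2}\le2\sigma^2/M^2$. The same holds for the average over the two runs. Therefore, except with probability $2e^{-\tau}$,

$$\big|\tfrac12(R_0+R'_0)g_i-Rg_i\big|\le2\sigma U\sqrt\tau/M.$$

Combining these bounds with Proposition 3, we have, except with probability $27e^{-\tau}$,

$$|h_i-h_i^*|\le cU\sqrt\tau\big(1/\sqrt N+1/M\big).\tag{9}$$

**Key learnwares are accepted.** If $P_t\ge wP_i$, Proposition 2 gives $h_i^*\le\mathcal L_i+cU\sqrt{\tau/(N_tw)}$, except with probability $2e^{-\tau}$. With (9), a key learnware has $h_i\le\theta$ once $c_0$ is large enough.

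**Accepted learnwares have small loss.** For all user inputs, $\mathcal L_i\le h_i^*$. So (9) and $h_i\le\theta$ give the stated bound.

The total failure probability over the market is at most $29Ce^{-\tau}\le\delta$. ∎

### B.5 Proof of Theorem 2

Fix the model and the user inputs, and consider one group. Write $P=P_i$ and $\rho=\rho(P)$. Now $R_J$ and $R'_J$ are independent empirical distributions of $N'/2$ draws from $P$.

By Lemma 3, the sampling error and the successive increments are martingale differences, and $\mathbb ER_jf^2=Pf^2$ for bounded $f$. The two bounds of that lemma give, respectively,

$$\mathbb E\big((R_0-P)f\big)^2\le\frac{2Pf^2}{N'}+\frac{c\|u\|^2}{M'^2}\quad\text{if }f=\langle u,\Phi\rangle,\tag{10}$$

$$\mathbb E\big((R_0-P)f\big)^2\le\frac{c\,Pf^2}{M'}\quad\text{for all bounded }f.\tag{11}$$

**The penalty.** Let $\xi=(R_0-P)\psi$ and $\xi'=(R'_0-P)\psi$. These are independent, and

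$$Z_i-\rho^2=\langle P\psi,\xi+\xi'\rangle+\langle\xi,\xi'\rangle.$$

Applying (11) to one run and then to the other,

$$\mathbb E\langle\xi,\xi'\rangle^2\le\frac c{M'^2}(G+G^2)^2(P,P)\le\frac{4c\rho^2}{M'^2}.$$

Let $\mu=PY$ and $\Sigma=P(Y\otimes Y)$, so that $\|\Sigma\|_{\rm op}\le\rho$. The function $f=\langle P\psi,\psi\rangle=\langle\mu,Y\rangle+\langle Y,\Sigma Y\rangle$ satisfies

$$Pf^2\le2\langle\mu,\Sigma\mu\rangle+2\|\Sigma\|_{\rm op}\|\Sigma\|_{\rm HS}^2\le2\rho^3.$$

It has the form $\langle u,\Phi\rangle$ with $\|u\|\le\rho$. By (10), we conclude that $\mathbb E(Z_i-\rho^2)^2\le c\rho^2(\rho/N'+M'^{-2})$. Hence

$$\mathbb E(\hat\rho_i-\rho)^2\le c(\rho/N'+M'^{-2}).$$

This also holds for $\rho=0$, since then $Z_i=0$ almost surely.

**The score.** Since $g_i=L_i-\langle A^{1/2}L_i,Y\rangle$ and $0\le L_i\le U$, we have $Pg_i^2\le2U\mathcal L_i+2U^2\rho$. By (10), the score $h$ of the group satisfies

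$$\mathbb E(h-h_i^*)^2\le c\left(\frac{U\mathcal L_i+U^2\rho}{N'}+\frac{U^2}{M'^2}\right).$$

Use Chebyshev's inequality, the bound $c\sqrt{\rho/N'}\le\rho+c^2/(4N')$, and $M'\le N'$. With probability at least $3/4$,

$$|h-h_i^*|\le U\rho+E(\mathcal L_i),\qquad E(x):=c_1\sqrt{Ux\tau/N}+c_1U\tau/M,$$

where $c_1$ is absolute. The groups are independent, so by Hoeffding's inequality the median satisfies this bound except with probability $e^{-r/8}\le e^{-\tau}$. Proposition 2 then gives

$$\mathcal L_i-E(\mathcal L_i)\le h_i\le\mathcal L_i+4U\rho+E(\mathcal L_i).$$

Take $\theta=\epsilon+E(\epsilon)+cU\sqrt{\tau/(N_tw)}$. The upper bound and the second part of Proposition 2 show that key learnwares are accepted. If $h_i\le\theta$ and $\mathcal L_i>\epsilon$, then

$$\mathcal L_i\le\theta+E(\mathcal L_i)\le\theta+E(\epsilon)+\frac{\mathcal L_i-\epsilon}2+\frac{c_1^2U\tau}{2N}.$$

Rearranging and using $M\le N$ gives the stated bound. The total failure probability is at most $3Ce^{-\tau}\le\delta$. ∎

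### B.6 Proof of Theorem 3

It suffices to prove each term separately and to take the domain belonging to the largest one. We use $k(x,x')=\frac12(1+\mathbb 1[x=x'])$, which is the Gaussian kernel $2^{-\|x-x'\|^2/2}$ on one-hot vectors. For $u:\mathcal X\to[0,\infty)$ with Euclidean norm $\|u\|_2\le1/2$,

$$\|\epsilon+u\|_{\mathcal H}^2\le2\epsilon^2+2\|u\|_2^2\le1.$$

The loss is the absolute loss, and the developer's labels are zero. Unless stated otherwise, $\hat f_i\equiv-\epsilon$ and $f_t=u$, so that $L_i=\epsilon+u$ and the model is independent of $D_i$.

**The term $1/\sqrt N$.** Let $\mathcal X=[4N]$, let $P_t$ be uniform, and let $f_t=0$. Let $P_i$ be uniform on a uniformly random set $W$ of size $2N$, so that $P_t\ge P_i/2$. The training algorithm outputs $\hat f_i=\epsilon+\mathbb 1_B/(2\sqrt N)$, where $B$ is a uniformly random $N$-subset of either

- the complement of $W$, in which case the learnware is key; or
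- the points of $W$ absent from $D_i$, in which case $\mathcal L_i=\epsilon+1/(4\sqrt N)$.

By symmetry, in both cases $B$ is, given $D_i$, a uniform $N$-subset of the points absent from $D_i$. The procedure thus sees the same law in both cases, and $\gamma\ge1/(4\sqrt N)$.

**The term $\sqrt{\epsilon/N}$.** Assume $\epsilon>0$. Let $\mathcal X=\{0,1\}$, let $P_t$ be uniform, and take $\hat f_i=0$ and $f_t=\frac12\mathbb 1_{\{1\}}$. Let $P_i(1)$ be either $p=2\epsilon$ or $p+\frac12\sqrt{p/N}$. The first learnware is key, and the second has loss $\epsilon+\frac14\sqrt{p/N}$.

The $\chi^2$-divergence of the second distribution from the first is at most $1/(2N)$. By Pinsker's inequality, the laws of $D_i$ are within total variation $1/2$. The acceptance probabilities cannot differ by $0.8$, so $\gamma\ge\frac14\sqrt{2\epsilon/N}$.

**The term $1/(bM)$.** Let $K=32bM$ and $\mathcal X=[K]\times\{0,1\}$, and let $P_t$ be uniform. For a uniformly random $s\in\{0,1\}^K$, let $P_i$ be uniform on $\{(j,s_j):j\in[K]\}$. For a given $j$, take $u=\frac12\mathbb 1_{\{(j,1)\}}$. Then $\mathcal L_i=\epsilon+s_j/(2K)$, and the learnware is key if $s_j=0$.

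The law of the specification depends only on $s$, and the law of the user's data depends only on $j$. If $\gamma<1/(2K)$, we can therefore recover any $s_j$ from the specification with probability at least $0.9$ by simulating the user. By Fano's inequality, each $s_j$ has conditional entropy below $1/2$ bit. So the specification has entropy at least $K/2=16bM$ bits. But the number of specifications is at most

$$\binom{2^{b+1}K+M}{M}\le\big(e\,2^{b+7}b\big)^M\le2^{10bM}.$$

This contradiction gives $\gamma\ge1/(64bM)$.

**The last term, for certified gaps.** Write $\kappa=N_tw$ and $K=\lceil2\kappa\rceil$. Let $\mathcal X=\{0\}\cup[2K]$, let $P_i$ be uniform on $[2K]$, and take $P_t=wP_i+(1-w)\delta_0$ and $u=0$. The learnware is key.

By Markov's inequality, with probability at least $1/2$ at most $K$ user inputs lie in $[2K]$. Hence some list with this property leads to acceptance with probability at least $0.8$. Fix it, and choose a set $B\subset[2K]$ of $K$ points that it misses. Replacing $u$ by $\mathbb 1_B/(2\sqrt K)$ changes no observation, but raises the loss to $\epsilon+1/(4\sqrt K)$. Thus $\gamma\ge1/(4\sqrt K)$.

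**The last term, for general gaps.** Let $d=\lceil2\log_2\kappa\rceil$ and $K=\lceil200\kappa d\rceil$. Below, $o(1)$ refers to $\kappa\to\infty$.

We first build two distributions with matching moments. On the $d+3$ nodes $\mathcal N=\{0,2,3\}\cup\{j^2:j\in[d]\}$, define

$$p(y)=y\prod_{y'\in\mathcal N\setminus\{0\}}(1-y/y'),\qquad\nu(y)=1/p'(y).$$

Then $\nu(0)=1$, and Lagrange interpolation gives $\sum_y\nu(y)y^l=0$ for $0\le l\le d+1$. Direct computation shows that

$$|p'(j^2)|=\frac{(d-j)!\,(d+j)!}{2\,(d!)^2}\cdot\frac{|j^2-2|\,|j^2-3|}6\ge\frac{|j^2-2|\,|j^2-3|}{12}.$$

So $\sum_j(1+j^2)|\nu(j^2)|\le c$, and the equations for $l=0,1$ then bound $|\nu(2)|$ and $|\nu(3)|$. Hence $\alpha\sum_y(1+y)|\nu(y)|\le1/4$ for an absolute constant $\alpha>0$.

The positive and negative parts $\nu^+,\nu^-$ have the same mass $m$. Put

$$\pi_0=\alpha\nu^-+(1-\alpha m)\delta_1,\qquad\pi_1=\alpha\nu^++(1-\alpha m)\delta_1.$$

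These distributions share their first $d$ moments, and their mean lies in $[3/4,5/4]$. Moreover, $\pi_0$ is supported in $[1,d^2]$, while $\pi_1$ is supported in $[0,d^2]$ with $\pi_1(0)=\alpha$.

Draw $y_1,\dots,y_K$ i.i.d. from $\pi_0$ or from $\pi_1$, and let $\bar y$ be their average. Let $\mathcal X=\{0\}\cup[K]$, let $P_i$ be uniform on $[K]$, and set

$$P_t(j)=\frac{wy_j}{Kz},\qquad P_t(0)=\frac{1-2w}z,\qquad z=w\bar y+1-2w .$$

If $z=0$, set $P_t=\delta_0$ instead. Take $u(j)=\mathbb 1[y_j=0]/(2\sqrt K)$ and $u(0)=0$.

By Chebyshev's inequality, with probability $1-o(1)$ we have $\bar y\in[1/2,2]$, and hence $z\in[1/4,1]$. Under $\pi_0$, the learnware is then key. Under $\pi_1$, with probability $1-o(1)$ at least $\alpha K/2$ of the $y_j$ vanish, so $\mathcal L_i\ge\epsilon+\alpha/(4\sqrt K)$. In both cases the developer's side is the same, and all user labels are zero. It remains to compare the user inputs.

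Given the $y_j$, draw independent Poisson counts with mean $16\kappa y_j/K$ at each $j\in[K]$ and mean $16N_t(1-2w)$ at $0$. Their total has mean $16N_tz$, so it is at least $N_t$ with probability $1-o(1)$. Given the total, the points in random order are i.i.d. from $P_t$. Thus the user inputs can be simulated from the counts, up to total variation $o(1)$.

Each Poisson mean at $j\in[K]$ is at most $\Lambda=16\kappa d^2/K\le0.08d$. Expand $e^{-\lambda}\lambda^n/n!$ in powers of $\lambda$, cancel the moments of order at most $d$, and sum over $n$. The two laws of one count are then within total variation

$$\sum_{l>d}\frac{(2\Lambda)^l}{l!}\le\sum_{l>d}\left(\frac{2e\Lambda}l\right)^l\le2^{-d}.$$

The counts are independent, so their joint laws are within $K2^{-d}=o(1)$. For large $\kappa$, no procedure separates the two cases. Therefore $\gamma\ge\alpha/(4\sqrt K)\ge c/\sqrt{\kappa\log\kappa}$. ∎
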